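# The Statistical and Computational Price of Double Robustness for Conditional Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** With high-dimensional controls, conditional average treatment effects (CATEs) are commonly estimated from a sparse logistic propensity score model and a sparse linear outcome model. We determine what is lost when only one model is correct, the researcher does not know which, and the other nuisance function is arbitrary. We find the minimax rate for every $L_q$ loss and every degree of smoothness. Under integrated squared error, double robustness has no statistical cost: the rate is the same as when both models are correct. Under uniform error it has a polynomial cost. Double robustness also creates a computational barrier. Assuming the bipartite planted clique conjecture, we find the best exponent attainable in polynomial time, and attain it with a semidefinite balancing estimator. For every finite $q$ this exponent is strictly worse than the minimax one. The estimator also yields doubly-robust confidence balls of oracle-order radius at sparsity levels where oracle-length pointwise intervals do not exist.

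## 1 Introduction

Let $D\in\{0,1\}$ be a treatment, $Y_1,Y_0$ the potential outcomes, and $Y=DY_1+(1-D)Y_0$. Suppose treatment is unconfounded given controls $Z\in\mathbb R^p$, with $p\ge n$. For a subvector $X$ of fixed dimension $d$, the conditional average treatment effect is
$$\mathbb E[Y_1-Y_0\mid X=x].$$
The usual estimator fits $s$-sparse models for the propensity score and the outcome regression. It then regresses the augmented inverse propensity weighted (aIPW) signal on about $k$ basis functions of $X$. If the CATE has smoothness $\beta$ and the nuisance functions are known, the choice $k\asymp n^{d/(2\beta+d)}$ gives the oracle rate $r_n=n^{-\beta/(2\beta+d)}$.

Baybutt and Navjeevan (2023) ask whether this rate, and valid inference, survive the misspecification of one model. They fit a separate pair of models for each basis function and obtain doubly-robust intervals and bands. They require the limits of all the fitted models to be sparse, including the wrong ones. With splines they also require $s\log p=o(n^{1/2}k^{-3/2})$. This leaves open how much of the cost is inherent in double robustness.

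This paper answers that question with no assumption on the form of the misspecified nuisance function. Write $\rho=s\log p/n$. The table gives the optimal rates for $\beta\ge d/2$. In parentheses is the largest $s\log p$, up to logarithms, at which the oracle rate is attainable.

| | $L_2$ loss | $L_\infty$ loss |
|---|---|---|
| Both models correct | $r_n+\rho\quad(n^{1/2}k^{1/2})$ | $r_n+\rho\quad(n^{1/2}k^{1/2})$ |
| One model correct | $r_n+\rho\quad(n^{1/2}k^{1/2})$ | $r_n+\rho^{2\beta/(2\beta+d)}\quad(n^{1/2})$ |
| One model correct, polynomial time | $r_n+\rho^{4\beta/(4\beta+d)}\quad(n^{1/2}k^{1/4})$ | $r_n+\rho^{2\beta/(2\beta+d)}\quad(n^{1/2})$ |

The first row is attainable in polynomial time, so the gap between the last two rows is caused by misspecification alone. For a twice differentiable function of one variable, the condition of Baybutt and Navjeevan reads $s\log p\ll n^{0.2}$. The limits found here are $n^{0.5}$ for uniform error, $n^{0.55}$ for integrated error in polynomial time, and $n^{0.6}$ for integrated error with unlimited computation.

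All upper bounds and all statistical lower bounds are unconditional. The polynomial-time lower bound assumes the bipartite planted clique conjecture and is sharp up to a factor $n^{\varepsilon}$. The lower bounds concern the usual sparse regime $p\ge s^{2+c}$.

**Prior Literature.** Semenova and Chernozhukov (2021), Fan et al. (2022) and Kennedy (2023) study the aIPW regression when both nuisance functions are estimated consistently. The upper bounds in the first row of the table are essentially theirs. Tan (2020) and Smucler et al. (2019) obtain doubly-robust inference on scalar parameters when the misspecified limit is sparse.

For the average treatment effect, Athey et al. (2018) allow an arbitrary propensity score and Wang and Shah (2024) an arbitrary outcome regression. Liu, Wang and Wang (2023) allow either without knowing which. Gu et al. (2026) extend such balancing arguments to general function classes, again for scalar targets. Our two corrections are matrix versions of those of Athey et al. and Wang and Shah. Ben-Michael et al. (2020) balance covariates within subgroups. Kennedy et al. (2024) and Liu and Neykov (2026) give minimax rates for the CATE when the nuisance functions are Hölder smooth in fixed dimension.

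Our statistical lower bounds use the sparse mixture method, as in Cai and Guo (2017). The semidefinite relaxation is that of d'Aspremont et al. (2007), which Balakrishnan et al. (2017) use to choose weights in robust estimation. Reductions from planted clique to sparse estimation go back to Berthet and Rigollet (2013). We use Gaussianization, cloning and rotation devices from Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2020). Xie and Huang (2026) study computational barriers for testing one linear functional in sparse regression. To our knowledge, the last two rows of the table are new.

**Paper Structure.** Section 2 defines the model and the estimator. Section 3 bounds the first-stage bias and explains the bound. Section 4 states the main results for one counterfactual mean, and Section 5 transfers them to the CATE. Section 6 concludes. Proofs are in the Appendix.

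**Notation.** For functions on $[0,1]^d$, $\|\cdot\|_q$ is the Lebesgue $L_q$ norm; for vectors it is the $\ell_q$ norm. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $[y]_c=\max\{-c,\min\{y,c\}\}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $(n,p,s)$ or the distribution. Statements involving $\lesssim_P$, $o_P$ or "w.p.a.1" (with probability approaching one) hold uniformly over the class in question.

## 2 Setup

Until Section 5 the target is $g(x)=\mathbb E[Y_1\mid X=x]$.

### 2.1 Setting

Write $Z=(1,X',W')'$, $\pi(Z)=\mathbb E[D\mid Z]$ and $m(Z)=\mathbb E[Y\mid D=1,Z]$. Fix $\beta>0$ and a constant $C_0$ that is sufficiently large given $(\beta,d)$.

**Assumption 1 (Identification).** The $n$ observations are i.i.d., $(Y_1,Y_0)\perp D\mid Z$, and $1/C_0\le\pi(Z)\le1-1/C_0$.

**Assumption 2 (Regularity).**

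(i) $X$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$.

(ii) For each unit vector $v$, $\mathbb E(v'Z)^2\ge1/C_0$, and $\|v'Z\|_{\psi_2}\le C_0$ conditionally on $X$.

(iii) $|m(Z)|\le C_0$, and $\|Y_1-m(Z)\|_{\psi_2}\le C_0$ conditionally on $Z$.

(iv) $g$ lies in the Hölder ball of smoothness $\beta$ and radius $C_0$.

Part (ii) replaces the boundedness and compatibility conditions of Baybutt and Navjeevan. Neither set of design conditions implies the other.

Among distributions satisfying both assumptions, let $\mathcal P_m$ contain those with $m(Z)=\alpha'Z$ for an $s$-sparse $\alpha$. Let $\mathcal P_\pi$ contain those with $\pi(Z)=\Lambda(\gamma'Z)$ for an $s$-sparse $\gamma$, where $\Lambda$ is the logistic function. Put
$$\mathcal P_\cup=\mathcal P_m\cup\mathcal P_\pi,\qquad\mathcal P_\cap=\mathcal P_m\cap\mathcal P_\pi.$$
Throughout, $s\ge2$, $p\ge n$ and $\rho=s\log p/n\le n^{-c_0}$ for a fixed $c_0>0$.

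Fix $q\in[1,\infty]$ and put $\nu=\beta/d$. The oracle rate is $r_n=n^{-\nu/(2\nu+1)}$ for $q<\infty$, with $n/\log n$ in place of $n$ for $q=\infty$. Define the exponents
$$\sigma=\max\Big\{\frac12,\frac{2\nu}{2\nu+1}\Big\},\qquad\theta_q=\min\Big\{1,\ \sigma+\frac2q(1-\sigma)\Big\},$$
$$\kappa_q=\begin{cases}\min\Big\{\dfrac{4\nu}{4\nu+1},\ \sigma+\dfrac2q\Big(1-\sigma-\dfrac{\sigma}{4\nu}\Big)\Big\},&\nu\ge1/4,\\[2mm]1/2,&\nu<1/4.\end{cases}$$
Then $\sigma\le\kappa_q<\theta_q$ for finite $q$, and $\kappa_\infty=\theta_\infty=\sigma$.

### 2.2 Estimator and Inference Procedure

At level $l$, divide $[0,1]^d$ into $k_l=2^{ld}$ equal cubes. Let $b_l(x)$ collect an $L_2$-orthonormal basis of the polynomials of degree at most $\lfloor\beta\rfloor$ on each cube. Let $L$ be the finest level used, and write $b=b_L$ and $k=k_L$. The spaces are nested, so $b_l=\Pi_lb$ for a matrix with $\Pi_l\Pi_l'=I$.

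We measure covariate imbalance by a matrix $A$ with one row per basis function and one column per control. Let $\mathcal V=\{v:\|v\|_2\le1,\ \|v\|_1\le\sqrt s\}$ and
$$\|A\|_{\rm sdp}^2=\max\Big\{\operatorname{tr}(A'A\,\Omega):\ \Omega\succeq0,\ \operatorname{tr}\Omega\le1,\ \sum_{i,j}|\Omega_{ij}|\le s\Big\}.$$
The estimator has two versions, indexed by $\tau\in\{0,1/4\}$. They use the norms
$$N_0(A)=\sup_{v\in\mathcal V}\|Av\|_2,\qquad N_{1/4}(A)=\max_{l\le L}\max\Big\{k_l^{-1/4}\|\Pi_lA\|_{\rm sdp},\ \sup_{v\in\mathcal V}\|\Pi_lAv\|_\infty\Big\}.$$
Write $N=N_\tau$. Since $\Omega=vv'$ is feasible, all $v\in\mathcal V$ and $l\le L$ satisfy
$$\|\Pi_lAv\|_2\le k_l^\tau N(A),\qquad\|\Pi_lAv\|_\infty\le N(A),\qquad N(A)\le\|A\|_F.\tag{1}$$

Split the sample into three folds of size $n_0=\lfloor n/3\rfloor$, with averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$.

*Step 1: Fit both models.* With $\lambda=C_1\sqrt{\log p/n}$, let
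$$\hat\alpha\in\arg\min_\alpha\ \tfrac12\mathbb E_1[D(Y-\alpha'Z)^2]+\lambda\|\alpha\|_1,$$
$$\hat\gamma\in\arg\min_\gamma\ \mathbb E_1[\log(1+e^{\gamma'Z})-D\gamma'Z]+\lambda\|\gamma\|_1.$$
Put $\hat m=[\hat\alpha'Z]_{C_0+1}$, $\hat\pi=\Lambda([\hat\gamma'Z]_{C_0+1})$ and $\hat w=1/\hat\pi$.

*Step 2: Measure imbalance.* Compute
$$A_\pi=\mathbb E_2[(\hat wD-1)\,b(X)Z'],\qquad A_m=\mathbb E_2[(\hat w-1)D(Y-\hat m)\,b(X)Z'].$$

*Step 3: Correct a rejected model.* For numbers $U_i$ indexed by the third fold, write $M[U]=\mathbb E_3[U\,b(X)Z']$. Start from $w_i=\hat w(Z_i)$ and $\mu_i=\hat m(Z_i)$.

(a) If $N(A_\pi)>C_2\sqrt\rho$, replace $w$ by a minimizer of $N(M[wD-1])$ over $[0,C_0]^{n_0}$.

(b) Otherwise, if $N(A_m)>C_2\sqrt\rho$, add to $\mu$ a minimizer $u$ of $N(A_m-M[(1-\hat\pi)u])$ over $[-C_3,C_3]^{n_0}$.

(c) Otherwise, change nothing.

The signal is $\hat Y_i=\mu_i+w_iD_i(Y_i-\mu_i)$. In case (c) it is the usual aIPW signal.

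*Step 4: Regress.* Let $\hat Q_l=\mathbb E_3[b_lb_l']$, $\mathcal S_l[U](x)=b_l(x)'\hat Q_l^{-1}\mathbb E_3[b_lU]$ and $\tilde g_l=\mathcal S_l[\hat Y]$. For levels $l_0<l_1<\dots$ ending at $L$, put
$$\hat g=\tilde g_{l_0}+\sum_{j\ge1}\big[\tilde g_{l_j}-\tilde g_{l_{j-1}}\big]_{c_j},\qquad c_j=C_4k_{l_{j-1}}^{-\nu}.\tag{2}$$
The clipping removes increments too large to come from a smooth function.

For inference we use the trace of the sandwich variance estimator,
$$\hat\Sigma=n_0^{-1}\,\mathbb E_3\big[\|\hat Q_L^{-1}b(X)\|_2^2\,\{\hat Y-\tilde g_L(X)\}^2\big].$$
For any fixed $\varepsilon>0$, the confidence ball is
$$\mathcal C_n=\{f:\ \|f-\tilde g_L\|_2^2\le\hat\Sigma+\varepsilon k/n\}.\tag{3}$$

### 2.3 Tuning Parameter Selection

The constants $C_1,\dots,C_4$ are chosen in this order, each sufficiently large given $(C_0,c_0,\beta,d)$ and its predecessors. For estimation take $k\asymp r_n^{-1/\nu}$.

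Only an upper bound on the sparsity is needed, and we always arrange that
$$k\le s\log p.\tag{4}$$
If (4) fails, raise $s$ to $\lceil k/\log p\rceil$, decreasing $c_0$ if necessary. The new $\rho$ satisfies $\sqrt\rho\lesssim r_n$, so no rate below changes. Note that (4) implies $n/k\ge n^{c_0}$.

Let $k_\circ=\rho^{-\sigma/\nu}$, and let $l_0$ be the largest $l\le L$ with $k_l\le k_\circ$. For $\tau=0$, use only the levels $l_0$ and $L$ in (2). For $\tau=1/4$, use every level from $l_0$ to $L$.

Each minimization may be carried out to additive accuracy $1/n$. The norm $N_{1/4}$ can be evaluated by semidefinite programming, and Step 3 minimizes a convex function over a box. The version with $\tau=1/4$ therefore runs in polynomial time.

## 3 Theory Overview

### 3.1 Uniform First-Stage Convergence

Let $\mathcal F_0$ be generated by the first two folds and the $X_i$ of the third. Obtain $\mathcal F_1,\mathcal F_2,\mathcal F_3$ by adding in turn the $Z_i$, the $D_i$ and the $Y_i$ of the third fold.

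**Lemma 1 (First-Stage Bias).** *Suppose $P\in\mathcal P_\cup$ and (4) holds. Assumption 2(iv) is not needed. Then*
$$\hat Y_i=g(X_i)+\zeta_i^1+\zeta_i^2+\zeta_i^3+B_i.$$
*For each $t$, the $\zeta_i^t$ are $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, they are independent and centered, with bounded sub-Gaussian norms. W.p.a.1, $\mathbb E_3[B^2]\lesssim\rho$, and the functions $\Delta_l=\mathcal S_l[B]$ satisfy*
$$\|\Delta_l\|_2\lesssim\rho k_l^\tau,\qquad\|\Delta_l\|_\infty\lesssim\min\{\rho k_l^{1/2},\rho^{1/2}\}\qquad\text{for all }l\le L.\tag{5}$$
*If $P\in\mathcal P_\cap$, then w.p.a.1 case (c) occurs and $\max_l\|\Delta_l\|_\infty\lesssim\rho$.*

### 3.2 Managing First-Stage Bias

Let $\delta$ be the estimation error in the correct model. It lies in a multiple of $\sqrt\rho\,\mathcal V$. To first order, the bias of the series coefficients is $A\delta$, where $A$ is the imbalance left by the other model. With ideal weights, $A$ behaves like $G/\sqrt n$ for a standard Gaussian matrix $G$. There are three ways to bound $\|Gv\|_2^2$ over $v\in\mathcal V$.

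* Treating each basis function separately gives $ks\log p$. The resulting bias is $\rho k^{1/2}$.
* The same $\delta$ enters every row, so the search over supports need only be paid for once. This gives $k+s\log p$ and a bias of $\rho$. Checking this bound is a sparse principal components problem.
* Bounding the entries of $G'G-\mathbb E[G'G]$ gives $k+\sqrt k\,s\log p$ and a bias of $\rho k^{1/4}$. The semidefinite program certifies this bound.

The lower bounds show that these are the right orders for uniform error, integrated error, and integrated error in polynomial time, respectively.

The researcher does not need to know which model is correct. A correct model passes its test in Step 3, so a rejection shows that the other model is the correct one. A wrong model that passes its test already has small enough imbalance.

## 4 Main Results

### 4.1 Rates of Convergence

**Theorem 1 (Upper Bounds).** *Uniformly over $\mathcal P_\cup$:*

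*(i) The estimator with $\tau=0$ satisfies $\|\hat g-g\|_q\lesssim_Pr_n+\rho^{\theta_q}$.*

*(ii) The polynomial-time estimator with $\tau=1/4$ satisfies $\|\hat g-g\|_q\lesssim_Pr_n+\rho^{\kappa_q}$. At $q=2+1/(2\nu)$ the last term is multiplied by $\log n$.*

*Uniformly over $\mathcal P_\cap$, both versions satisfy $\|\tilde g_L-g\|_q\lesssim_Pr_n+\rho$.*

### 4.2 Statistical Limits

Let $R_q(\mathcal P)$ be the infimum of all $r$ for which some estimator has $P(\|\hat g-g\|_q\le r)\ge0.95$ for every $P\in\mathcal P$.

Let $P_0$ be the distribution under which $X$ is uniform, $D$ is a fair coin, $W$ and $Y_1$ are standard normal, all four are independent, and $Y_0=0$. Under $P_0$ both models are correct and there is no confounding.

**Theorem 2 (Minimax Rates).** *Suppose $p\ge s^{2+c_0}$. Then*
$$R_q(\mathcal P_\cap)\asymp r_n+\rho,\qquad R_q(\mathcal P_m)\asymp R_q(\mathcal P_\pi)\asymp R_q(\mathcal P_\cup)\asymp r_n+\rho^{\theta_q}.$$
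*Moreover, there is $c>0$ such that any confidence set with coverage $0.95$ over $\mathcal P_m$, or over $\mathcal P_\pi$, has $L_q$ diameter at least $c\rho^{\theta_q}$ with $P_0$-probability at least $0.9-o(1)$.*

Knowing which model is correct therefore does not improve the rate. A doubly-robust confidence set must also pay for misspecification when none is present.

The proof for $q=\infty$ uses a single bump, so the bound $c\rho^\sigma$ also applies to intervals for $g(x)$ at a fixed interior point. For $\beta\ge d/2$, doubly-robust intervals of oracle length thus do not exist when $s\log p/\sqrt n\to\infty$.

### 4.3 Computational Limits

Algorithms may be randomized. As is customary for such reductions, they may use real arithmetic and draw uniform and Gaussian variables. An estimator must return a function that can be evaluated in polynomial time. The following is part of Conjecture 2.3 of Brennan and Bresler (2020).

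**Conjecture 1 (Bipartite Planted Clique).** Let $k$ and $p'$ be polynomially related, with $K=o(\sqrt k)$ and $s'=o(\sqrt{p'})$. Under the null, a $k\times p'$ matrix has independent fair $0/1$ entries. Under the alternative, a uniformly chosen $K\times s'$ submatrix is then set to one. No polynomial-time test has a sum of error probabilities with limit superior below one.

**Theorem 3 (Polynomial-Time Rates).** *Assume Conjecture 1. Let $s=\lfloor n^{a_1}\rfloor$ and $p=\lfloor n^{a_2}\rfloor$, with $1/2<a_1<1$ and $a_2>2a_1$. Let $q<\infty$. Suppose a polynomial-time algorithm returns $(\hat g,\hat R)$ with $\inf_{\mathcal P_m}P(\|\hat g-g\|_q\le\hat R)\ge0.95$ for all large $n$. Then, for every $\varepsilon>0$,*
$$\limsup_nP_0\big(\hat R>n^{-\varepsilon}\rho^{\kappa_q}\big)\ge0.9.$$
*In particular, no polynomial-time estimator attains the rate $n^{-\varepsilon}\rho^{\kappa_q}$ over $\mathcal P_m$ or $\mathcal P_\cup$.*

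When $a_1\le1/2$ or $q=\infty$, Theorem 2 already matches Theorem 1(ii) up to logarithms. Hence $r_n+\rho^{\kappa_q}$ has the optimal polynomial-time exponent in these cases as well.

In the hard distributions, the propensity score is logistic in fewer than $s$ controls, with coefficients that vary with $X$. The specification error is an omitted interaction.

### 4.4 Doubly-Robust Confidence Balls

Theorem 1 yields rate-optimal balls and bands, but their radii involve constants of the model. Under $L_2$ loss the radius can be estimated.

**Theorem 4 (Validity of Confidence Balls).** *Choose $k$ so that $k^{-\nu}=o(\sqrt{k/n})$, and suppose $k\le s\log p=o(n^{1/2}k^{1/2-\tau})$. Uniformly over $\mathcal P_\cup$,*
$$\|\tilde g_L-g\|_2^2=\hat\Sigma+o_P(k/n),\qquad\hat\Sigma\lesssim_Pk/n.$$
*Consequently the ball (3) has radius $O_P(\sqrt{k/n})$ and contains $g$ w.p.a.1.*

## 5 Estimation of the Conditional Average Treatment Effect

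Impose Assumption 2(iii) on both potential outcomes, and Assumption 2(iv) on the CATE only. Suppose that either the propensity score model or both outcome models are correct. Run Steps 1–3 for each arm on the same folds, using $1-D$ for the untreated arm. Apply Step 4 to the difference of the two signals.

Lemma 1 holds for each arm, and its conclusions are preserved by subtraction. The proofs of Theorems 1 and 4 use the signal only through that lemma, so both theorems hold for the CATE. The lower bound constructions have $Y_0=0$, so Theorems 2 and 3 hold for the CATE as well.

## 6 Conclusion

The price of double robustness for the CATE depends on the loss. Under uniform loss the price is statistical. Under integrated squared loss it is purely computational, given Conjecture 1. For $2<q<\infty$ both prices are paid. Sparsity of a misspecified limit is not needed in any of these cases. We have not addressed adaptation to unknown smoothness, or the optimal rates when $p$ is below $s^2$.

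## A Proofs for Results in Main Text

### A.1 Proofs for Main First Stage Results

The proof of Lemma 1 uses two supporting lemmas, proved in Appendix B. The first is the standard Lasso rate.

**Lemma 2.** *For a correct model, the error $\delta=\alpha-\hat\alpha$ or $\delta=\gamma-\hat\gamma$ lies in $C\sqrt\rho\,\mathcal V$ w.p.a.1.*

**Lemma 3.** *Suppose (4) holds. Let $(U_i,Z_i)$, $i\le n_0$, be i.i.d., with $\|U\|_{\psi_2}\lesssim1$ conditionally on $Z$. Then, with probability at least $1-1/n$,*
$$N\Big(n_0^{-1}\sum_iU_ib(X_i)Z_i'-\mathbb E[Ub(X)Z']\Big)\lesssim\sqrt\rho.$$

#### Proof of Lemma 1

*Step 1: Decomposition.* Write $m_i=m(Z_i)$ and $\pi_i=\pi(Z_i)$. Then
$$\hat Y_i=m_i+w_iD_i(Y_i-m_i)+(w_iD_i-1)(m_i-\mu_i).$$
Put $\zeta_i^1=m_i-g(X_i)$ and $\zeta_i^3=w_iD_i(Y_i-m_i)$. In case (a), put $\zeta_i^2=0$ and $B_i=(w_iD_i-1)(m_i-\mu_i)$. In cases (b) and (c), put
$$\zeta_i^2=w_i(D_i-\pi_i)(m_i-\mu_i),\qquad B_i=(w_i\pi_i-1)(m_i-\mu_i).$$
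The case is determined by $\mathcal F_0$. The vectors $w$ and $\mu$ are bounded and $\mathcal F_2$-measurable. In cases (b) and (c) they are $\mathcal F_1$-measurable. The claims about $\zeta^t$ follow.

*Step 2: Linearization.* Suppose $|y|\le C_0$, and let $x=y-[\hat y]_{C_0+1}$. Then $|x|\le|y-\hat y|$. Clipping occurs only when $|y-\hat y|>1$, so also $|x-(y-\hat y)|\le(y-\hat y)^2$. Hence, if the outcome model is correct,
$$|m-\hat m|\le|\delta'Z|,\qquad m-\hat m=\delta'Z+O((\delta'Z)^2).\tag{6}$$
If the propensity score model is correct, overlap gives $|\gamma'Z|\le C_0$. A Taylor expansion of $\Lambda$ then gives
$$|\hat w\pi-1|\lesssim|\delta'Z|,\qquad\hat w\pi-1=(1-\hat\pi)\delta'Z+O((\delta'Z)^2).\tag{7}$$

*Step 3: Concentration of the imbalance matrices.* Condition on the first fold. Let $u^*=\hat w\pi(m-\hat m)$, and take $C_3$ large enough that $|u^*|\le C_3$. We have
$$\mathbb EA_\pi=\mathbb E[(\hat w\pi-1)bZ'],\qquad\mathbb EA_m=\mathbb E[(1-\hat\pi)u^*bZ'].$$
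Apply Lemma 3 twice on the second fold and three times on the third. W.p.a.1, $N(A_\pi-\mathbb EA_\pi)$ and $N(A_m-\mathbb EA_m)$ are $O(\sqrt\rho)$, and
$$N(M[D/\pi-1])+N(M[\hat w\pi-1]-A_\pi)+N(M[(1-\hat\pi)u^*]-A_m)\lesssim\sqrt\rho.\tag{8}$$

*Step 4: A correct model passes its test.* Suppose $|U|\lesssim|\delta'Z|$. Let $f$ be a coordinate of $b$ and $v$ a unit vector. Conditional Cauchy–Schwarz and Assumption 2(ii) give
$$|\mathbb E[Uf(X)v'Z]|\lesssim\|\delta\|_2\,\mathbb E|f(X)|\lesssim\|\delta\|_2k^{-1/2}.$$
Summing over the $O(k)$ rows gives $\|\mathbb E[UbZ']\|_F\lesssim\|\delta\|_2$. By (1), (6), (7) and Lemma 2, a correct model therefore has imbalance at most $C_2\sqrt\rho$ w.p.a.1. So w.p.a.1 case (a) occurs only if the outcome model is correct, and case (b) only if the propensity score model is correct. If both are correct, case (c) occurs.

*Step 5: The remaining imbalance.* Let $\delta$ be the error of a correct model. We claim that w.p.a.1, $|B_i|\lesssim|\delta'Z_i|$ and
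$$B_i=\omega_i\,\delta'Z_i+O((\delta'Z_i)^2),\qquad N(M[\omega])\lesssim\sqrt\rho.\tag{9}$$

Suppose first that the outcome model is correct. In case (a), take $\omega=wD-1$ and use (6). The weights $1/\pi_i$ are feasible, so the first term of (8) bounds $N(M[\omega])$. In case (c), take $\omega=\hat w\pi-1$, and use the second term of (8) with $N(A_\pi)\le C_2\sqrt\rho$.

Suppose next that the propensity score model is correct, and set $u=0$ in case (c). By (7), $m-\hat m=u^*+O(|\delta'Z|)$. So the expansion in (9) holds with $\omega=(1-\hat\pi)(u^*-u)$. Moreover,
$$N(M[\omega])\le N(M[(1-\hat\pi)u^*]-A_m)+N(A_m-M[(1-\hat\pi)u]).$$
The first term is bounded by (8). In case (b) so is the second, because $u^*$ is feasible. In case (c) the second term is at most $C_2\sqrt\rho$. This proves the claim.

*Step 6: The second-stage fit.* Let $\mathcal E$ be the event that each finest cube $I$ contains $O(n/k)$ points of the third fold and that $\hat Q_L$ has smallest eigenvalue at least $1/(2C_0)$. The matrix $\hat Q_L$ is block diagonal with blocks of fixed size, and $n/k\ge n^{c_0}$. Bernstein's inequality and a union bound therefore show that $\mathcal E$ holds w.p.a.1.

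The matrices $\hat Q_l=\Pi_l\hat Q_L\Pi_l'$ are also block diagonal and inherit the eigenvalue bound. On $\mathcal E$, for every vector $y$ and all numbers $U_i$,
$$\|b_l'\hat Q_l^{-1}y\|_q\lesssim k_l^{1/2-1/q}\|y\|_q,\qquad\|\mathcal S_l[U]\|_\infty\lesssim k\max_I\mathbb E_3[|U|1\{X\in I\}].\tag{10}$$

Given $\mathcal F_0$, the $(\delta'Z_i)^2$ are independent and sub-exponential with norm $O(\|\delta\|_2^2)$. Bernstein's inequality gives, w.p.a.1,
$$k\max_I\mathbb E_3[(\delta'Z)^21\{X\in I\}]\lesssim\rho.\tag{11}$$
Hence $\mathbb E_3[B^2]\lesssim\rho$. By (10) and Cauchy–Schwarz, $\|\Delta_l\|_\infty\lesssim\sqrt\rho$.

By (10) and (11), the remainder in (9) contributes $O(\rho)$ to $\Delta_l$ in supremum norm. The linear term contributes $b_l'\hat Q_l^{-1}\Pi_lM[\omega]\delta$. By (1), (9) and Lemma 2,
$$\|\Pi_lM[\omega]\delta\|_2\lesssim\rho k_l^\tau,\qquad\|\Pi_lM[\omega]\delta\|_\infty\lesssim\rho.$$
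Now (10) gives (5).

Finally, if both models are correct, then $|B_i|\lesssim|(\alpha-\hat\alpha)'Z_i|\,|(\gamma-\hat\gamma)'Z_i|$ in case (c). So (10) and (11) give $\|\Delta_l\|_\infty\lesssim\rho$. ∎

### A.2 Proofs of Main Second Stage Results

Define
$$\Psi_q(x)=x^{-\nu(1-2/q)}(\rho x^{1/4})^{2/q},\qquad k_\dagger=\rho^{-4/(4\nu+1)}.$$
For $\nu\ge1/4$, direct substitution gives
$$k_\circ\le k_\dagger\le\rho^{-2},\qquad\Psi_q(k_\dagger)=k_\dagger^{-\nu},\qquad\rho^{\kappa_q}=\max\{\Psi_q(k_\circ),\Psi_q(k_\dagger)\}.\tag{12}$$

#### Proof of Theorem 1

Work on $\mathcal E$ and the event of Lemma 1. Put $\zeta=\zeta^1+\zeta^2+\zeta^3$, $\xi_l=\mathcal S_l[\zeta]$ and $\bar g_l=\mathcal S_l[g(X)]$. Then $\tilde g_l=\bar g_l+\xi_l+\Delta_l$.

The map $\mathcal S_l$ reproduces piecewise polynomials and is bounded in supremum norm by (10). Taylor's theorem therefore gives $\|\bar g_l-g\|_\infty\le C_4k_l^{-\nu}/2$.

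On $\mathcal E$, each coordinate of $\mathbb E_3[b_l\zeta^t]$ is conditionally sub-Gaussian with norm $O(n^{-1/2})$. By (10), $\mathbb E[\|\xi_l\|_q1_{\mathcal E}]\lesssim\sqrt{k_l/n}$, with an extra factor $\sqrt{\log n}$ if $q=\infty$. Summing the geometric series gives $\sum_{l\le L}\|\xi_l\|_q\lesssim_Pr_n$. The claim for $\mathcal P_\cap$ follows.

Since $|\bar g_{l_j}-\bar g_{l_{j-1}}|\le c_j$, clipping does not increase the error of an increment, and it caps that error at $2c_j$. So, pointwise,
$$|\hat g-\bar g_L|\le2\sum_{l\le L}|\xi_l|+\sum_{j\ge0}f_j,$$
where $f_0=|\Delta_{l_0}|$ and $f_j=\min\{2c_j,|\Delta_{l_j}|+|\Delta_{l_{j-1}}|\}$ for $j\ge1$.

By (5) and $k_{l_0}\le k_\circ$, we have $\|f_0\|_\infty\lesssim\rho^\sigma=k_\circ^{-\nu}$. If $l_0=L$, this is $O(r_n)$ and the proof is complete. Otherwise $k_{l_0}\asymp k_\circ$. Both exponents are constant on $q\in[1,2]$, so we may take $q\ge2$ and use
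$$\|f\|_q\le\|f\|_\infty^{1-2/q}\|f\|_2^{2/q}.$$

For $\tau=0$ there are two functions $f_j$. Each has supremum norm $O(\rho^\sigma)$ and $L_2$ norm $O(\rho)$. This proves (i).

For $\tau=1/4$, we have $\|f_j\|_\infty\lesssim k_{l_j}^{-\nu}$ and $\|f_j\|_2\lesssim\rho k_{l_j}^{1/4}$. Therefore
$$\sum_j\|f_j\|_q\lesssim\sum_{l=l_0}^L\min\{k_l^{-\nu},\Psi_q(k_l)\}.$$
If $\nu<1/4$, this is $O(k_\circ^{-\nu})=O(\sqrt\rho)$. If $\nu\ge1/4$, use $\Psi_q(k_l)$ for $k_l\le k_\dagger$ and $k_l^{-\nu}$ beyond. Both sums are geometric, so (12) bounds them by $O(\rho^{\kappa_q})$. The exception is $q=2+1/(2\nu)$, where $\Psi_q$ is constant and the first sum has $O(\log n)$ terms. This proves (ii). ∎

#### Proof of Theorem 4

By assumption and (5), $\|\bar g_L-g\|_2+\|\Delta_L\|_2=o_P(\sqrt{k/n})$. Also $\|\xi_L\|_2\lesssim_P\sqrt{k/n}$. Hence
$$\|\tilde g_L-g\|_2^2=\sum_{i,j}H_{ij}\zeta_i\zeta_j+o_P(k/n),\qquad H_{ij}=n_0^{-2}b(X_i)'\hat Q_L^{-2}b(X_j).$$
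On $\mathcal E$ we have $|H_{ij}|\lesssim k/n^2$, and $H_{ij}=0$ unless $X_i$ and $X_j$ share a cube. So $\|H\|_F^2\lesssim k/n^2$.

Consider the sums $\sum_{i\ne j}H_{ij}\zeta_i^t\zeta_j^{t'}$. For $t=t'$, conditional independence bounds the second moment by $C\|H\|_F^2$. For $t<t'$, conditioning on $\mathcal F_{t'-1}$ bounds it by $C\sum_j(\sum_{i\ne j}H_{ij}\zeta_i^t)^2$. Conditioning on $\mathcal F_{t-1}$ then gives $C\|H\|_F^2$ again. Since $k\to\infty$, the off-diagonal terms are $O_P(\sqrt k/n)=o_P(k/n)$.

Finally, $\hat\Sigma=\sum_iH_{ii}(\zeta_i+e_i)^2$ with $e_i=B_i+(g-\tilde g_L)(X_i)$. Lemma 1 and the supremum norm bounds above give
$$\mathbb E_3[e^2]\lesssim_P\rho+k^{-2\nu}+k\log n/n=o(1).$$
Since $\mathbb E_3[\zeta^2]\lesssim_P1$, Cauchy–Schwarz gives $\hat\Sigma=\sum_iH_{ii}\zeta_i^2+o_P(k/n)$, and this sum is $O_P(k/n)$. ∎

### A.3 Proofs of the Lower Bounds

Put $p'=p-d-1$ and $s'=s-1$. For $S\subset\{1,\dots,p'\}$ of size $s'$, let $V=1_S'W/\sqrt{s'}$. We use three families of distributions, indexed by $S$, a number $a\ge0$ and a function $h$.

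In each family, $X$ is uniform, $D$ is a fair coin independent of $X$, and $Y=0$ when $D=0$. The component of $W$ orthogonal to $1_S$ is standard Gaussian and independent of everything else. Let $\varphi$ be the standard normal density. Given $(X,D)$, the law of $(V,Y)$ is as follows.

* **Family A.** $V\sim N((1-D)a,1)$. For treated units, $Y$ has conditional density $\varphi(y)\{1+h(X)\operatorname{sgn}(yV)\}$.
* **Family B.** For treated units, $V\sim N(0,1)$ and $Y\mid V\sim N(aV,1-a^2)$. For untreated units, $V$ has density $\varphi(v)\{1+h(X)\operatorname{sgn}v\}$.
* **Family C.** $V=aT+(1-D)h(X)+T'$ and $Y=DT$, where $T,T'$ are independent standard normal variables.

Each family equals $P_0$ when $a=0$ and $h=0$. To define potential outcomes, set $Y_0=0$ and, given $Z$, draw $Y_1$ from the law of $Y\mid D=1,Z$ independently of $D$.

**Lemma 4.** *Suppose $a\log n\to0$, $\|h\|_\infty\le1/2$, and $ah$ lies in the Hölder ball. In Family C suppose also that $\|h\|_\infty\log n\to0$. For large $n$, each distribution above is within total variation $o(1/n)$ of one with $g=c_nah$, where $c_n\asymp1$ does not depend on $S$. This distribution lies in $\mathcal P_\pi$ for Family A, and in $\mathcal P_m$ for Families B and C. For Family C with constant $h$, it lies in $\mathcal P_\cap$.*

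*Proof.* Bayes' rule gives the nuisance functions.

| | $\log\{\pi/(1-\pi)\}$ | $m$ |
|---|---|---|
| A | $a^2/2-aV$ | $\mathbb E\lvert T\rvert\cdot h(X)\operatorname{sgn}V$ |
| B | $-\log\{1+h(X)\operatorname{sgn}V\}$ | $aV$ |
| C | $\{h(X)^2/2-h(X)V\}/(1+a^2)$ | $aV/(1+a^2)$ |

We keep the law of $(D,Y)$ given $Z$, and truncate the law of $V$ given $X$. In Families A and B, condition on $|V|\le\log n$. The probability of this event does not depend on $X$. In Family C, the law of $V$ given $X$ is an equal mixture of $N(0,1+a^2)$ and $N(h(X),1+a^2)$. Truncate each component at distance $\log n$ from its mean. Each change costs $o(1/n)$ in total variation.

After truncation, overlap and Assumption 2(iii) hold, and the table gives the sparsity claims. Given $X$, the variable $V$ is sub-Gaussian, has mean in $[-1,1]$, and has variance at least $1/2$. For $v=(v_0,v_X,v_W)$ this gives
$$\mathbb E(v'Z)^2\ge\tfrac12\|v_W\|_2^2+\mathbb E\big(v_0+v_X'X+v_W'\mathbb E[W\mid X]\big)^2\gtrsim\|v\|_2^2.$$
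So Assumption 2(ii) holds.

It remains to compute $g=\mathbb E[m\mid X]$. In Family A, $\mathbb E[\operatorname{sgn}V\mid X]=\{\varphi(0)+o(1)\}a$, and this does not depend on $X$. In Family B, $\mathbb E[V\mid X]=\tfrac12h(X)\,\mathbb E[|T|\mid|T|\le\log n]$. In Family C, $\mathbb E[V\mid X]=h(X)/2$. In each case $g=c_nah$ with $c_n\asymp1$ and $c_n\le1$. ∎

The truncation changes the law of the whole sample by $o(1)$, so we may ignore it when comparing distributions.

#### Proof of Theorem 2

The upper bounds follow from Theorem 1.

*Step 1: The oracle term.* Let $W_1\in\{-1,1\}$ have conditional mean $g(X)$, with $|g|\le1/2$, and let $Y_1=W_1$. Let all other variables be as under $P_0$. These distributions lie in $\mathcal P_\cap$, and the experiment is nonparametric binary regression. Its minimax $L_q$ rate over the Hölder ball is $r_n$ (Stone, 1982).

*Step 2: Indistinguishability.* Take $a^2=\|h\|_2^2=\varepsilon\rho$ for a small constant $\varepsilon$, and draw $S$ uniformly. Let $\mathcal L_S$ be the likelihood ratio of one observation with respect to $P_0$. For two supports, put $\varrho=|S\cap S'|/s'$. Under $P_0$ this is the correlation between the corresponding variables $V$ and $V'$. By the arcsine formula, $\varrho_*=\mathbb E_0[\operatorname{sgn}V\operatorname{sgn}V']$ lies in $[0,\varrho]$. Gaussian integration gives
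$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=\tfrac12(1+\|h\|_2^2\varrho_*)+\tfrac12\times\begin{cases}e^{a^2\varrho}&\text{in Family A},\\(1-a^2\varrho)^{-1}&\text{in Family B}.\end{cases}$$
The second case is Mehler's series $\sum_j(a^2\varrho)^j$. Both expressions are at most $1+2\varepsilon\rho\varrho$.

The chi-square divergence of the mixture from $P_0^n$ therefore satisfies
$$1+\chi^2\le\mathbb E\,e^{2\varepsilon n\rho\varrho}\le\mathbb E\,p^{4\varepsilon|S\cap S'|}\le\exp(s^2p^{4\varepsilon}/p').\tag{13}$$
The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). The right side tends to one if $4\varepsilon<c_0/(2+c_0)$. So the total variation distance tends to zero.

In Family C with $h\equiv a$, condition on all $(X_i,D_i,T_i)$ and put $t_i=a(T_i+1-D_i)$. The conditional value of $1+\chi^2$ is $\mathbb E\exp(\|t\|_2^2\varrho)$. Since $\|t\|_2^2\le2\varepsilon n\rho$ w.p.a.1, (13) gives the same conclusion.

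*Step 3: Choice of $h$.* A constant $h$ gives $\|g\|_q\asymp\rho$ in all three families.

In Families A and B, we can instead let $h$ be a rescaled smooth bump on a cube of volume proportional to $\rho^{2-2\sigma}$. Then $\|h\|_\infty\asymp\sqrt\varepsilon\rho^{\sigma-1/2}$, which is at most $1/2$ for small $\varepsilon$. The height of $ah$ is of order $\varepsilon\rho^\sigma$. Since $\sigma\ge(2-2\sigma)\nu$, the function $ah$ lies in the Hölder ball for small $\varepsilon$. This choice gives $\|g\|_q\asymp\rho^{\sigma+2(1-\sigma)/q}$.

The better of the two choices has $\|g\|_q\asymp\rho^{\theta_q}$.

*Step 4: Conclusion.* The function $g$ does not depend on $S$. By Step 2, a confidence set with coverage $0.95$ contains both $0$ and $g$ with $P_0$-probability at least $0.9-o(1)$. This proves the diameter bound. Applying it to balls of fixed radius gives the bounds on $R_q$. ∎

#### Proof of Theorem 3

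We convert a planted clique instance into a sample from Family C. Assume $\nu\ge1/4$. For $\nu<1/4$, use the construction for $\nu=1/4$. Its targets have vanishing Hölder norm of order $d/4$, hence also of order $\beta$, and $\kappa_q=1/2$ in both cases.

*Step 1: Parameters.* Choose $k=2^{ld}$ of the order of $k_\circ$ or $k_\dagger$, whichever attains the maximum in (12). Then $k$ is polynomial in $n$, and $k\lesssim\rho^{-2}\lesssim n^{2-2a_1}$.

Choose a power of two $J\asymp\rho^2k^{1+2\nu}$ with $1\le J\le\sqrt k$. This is possible because $k_\circ\lesssim k\lesssim k_\dagger$. Then
$$\rho\sqrt{k/J}\asymp k^{-\nu},\qquad\rho k/J\lesssim1,\qquad k^{-\nu}(J/\sqrt k)^{1/q}\asymp\Psi_q(k)\asymp\rho^{\kappa_q}.\tag{14}$$

Fix $0<\eta<\min\{\varepsilon,1\}/5$, and put $\mu=k^{-\eta}$ and $K=\lfloor k^{1/2-\eta}\rfloor$. Conjecture 1 applies to $(k,p',K,s')$. Take an instance with planted rows $\mathcal R$ and planted columns $S$. Under the null, set $\mathcal R=\emptyset$.

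*Step 2: Gaussianize.* Let $f_1$ be the $N(\mu,1)$ density conditioned on $[-\log n,\log n]$. For large $n$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Replace each entry $e\in\{0,1\}$ by a draw from $f_e$, using rejection sampling. Fair entries become exactly standard normal. The resulting matrix $\Gamma$ is within total variation $o(1)$ of $\mu1_{\mathcal R}1_S'+G$, where $G$ is standard Gaussian. We treat it as having this law.

*Step 3: Clone and rotate.* Draw an independent standard Gaussian matrix $G_1$. Given $(\mathcal R,S)$, the matrices $\Gamma^\pm=(\Gamma\pm G_1)/\sqrt2$ are independent. Each has mean $\mu1_{\mathcal R}1_S'/\sqrt2$ and standard Gaussian noise.

Let $O$ be the $k\times k$ block diagonal orthogonal matrix whose blocks are normalized $J\times J$ Hadamard matrices. Put $y=O1_{\mathcal R}$. Stack the row $k^{-1/2}\mathbf 1'\Gamma^+$ on top of $O\Gamma^-$. The result is
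$$\tilde\Gamma=\frac\mu{\sqrt2}\begin{pmatrix}|\mathcal R|/\sqrt k\\y\end{pmatrix}1_S'+\text{standard Gaussian noise}.$$
The first row will supply the dependence of the outcome on the controls. The other rows will supply the confounding in the $k$ cubes.

*Step 4: Generate the sample.* Let $\phi_1,\dots,\phi_k$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside the $k$ cubes. Draw $(X_i,D_i,T_i)$, $i\le n$, as in Family C, and set $Y_i=D_iT_i$. Let $F$ be the $n\times(k+1)$ matrix with rows
$$\big(T_i,\ (1-D_i)\sqrt k\,\phi_1(X_i),\ \dots,\ (1-D_i)\sqrt k\,\phi_k(X_i)\big).$$
Its last $k$ columns have disjoint supports. Its squared operator norm is therefore at most $\sum_iT_i^2$ plus $k$ times the largest cube count. This is at most $4n$ w.p.a.1. On that event, draw a standard Gaussian $n\times p'$ matrix $G_2$, and let $W_1',\dots,W_n'$ be the rows of
$$(4n)^{-1/2}F\tilde\Gamma+\big(I-FF'/(4n)\big)^{1/2}G_2.$$
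Given $F$, the noise in this matrix is standard Gaussian. So, given $(\mathcal R,S)$, the sample is within total variation $o(1)$ of an i.i.d. sample from Family C with
$$a=\mu|\mathcal R|\sqrt{\frac{s'}{8nk}},\qquad h=\mu\sqrt{\frac{s'k}{8n}}\sum_jy_j\phi_j.$$
Under the null this distribution is $P_0$. The construction takes polynomial time and does not use $\mathcal R$ or $S$.

*Step 5: The target under the alternative.* Since $JK\le k$, a given Hadamard block contains at least $t$ planted rows with probability at most $1/t!$. So w.p.a.1 no block contains more than $\log n$, and then $\|y\|_\infty\le J^{-1/2}\log n$.

Also, $\|y\|_2^2=K$ and $y$ has at most $KJ$ nonzero entries. Using $\|y\|_1\ge\|y\|_2^2/\|y\|_\infty$ and Hölder's inequality,
$$\|y\|_q\ge(KJ)^{1/q-1}\|y\|_1\ge(KJ)^{1/q}J^{-1/2}/\log n.$$

Now $ah=\frac{s'\mu^2K}{8n}\sum_jy_j\phi_j$ and $s'/n\asymp\rho/\log n$. By (14), every bump of $ah$ has height $O(k^{-\nu-3\eta})$, so its Hölder norm tends to zero. Also $\|h\|_\infty\lesssim k^{-\eta}\log n$ and $a\le\sqrt\rho$. Thus Lemma 4 applies and places the truncated distribution in $\mathcal P_m$. By (14), its target satisfies
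$$\|g\|_q\asymp\frac{s'\mu^2K}{n}k^{-1/q}\|y\|_q\gtrsim\frac{k^{-4\eta}}{\log^2n}\,\rho^{\kappa_q}.$$
With $r=n^{-\varepsilon}\rho^{\kappa_q}$, it follows that $\|g\|_q\ge3r$ for large $n$.

*Step 6: The test.* Run the algorithm on the sample and clip $\hat g$ to $[-1,1]$. Clipping does not increase its error, since $|g|\le1$. Because $r^q$ is inverse polynomial in $n$, evaluating $\hat g$ at polynomially many random points distinguishes $\|\hat g\|_q\le r$ from $\|\hat g\|_q\ge2r$ with error probability $o(1)$. Reject the null if $\hat R>r$ or if this check reports the larger value.

Under the alternative, coverage together with $\hat R\le r$ implies $\|\hat g\|_q\ge2r$. The type II error is therefore at most $0.05+o(1)$. Under the null, the same two events imply $\|\hat g\|_q\le r$. The type I error is therefore at most $0.05+P_0(\hat R>r)+o(1)$. Conjecture 1 forces $\limsup_nP_0(\hat R>r)\ge0.9$.

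The last assertion follows by taking $\hat R$ nonrandom and replacing $\varepsilon$ by $\varepsilon/2$. ∎

## B Supporting Lemmas for First Stage

#### Proof of Lemma 2

At the true parameter, each coordinate of the score is an average of centered sub-exponential variables. By Bernstein's inequality, its largest coordinate is at most $\lambda/2$ in absolute value w.p.a.1. Let $S$ be the true support and put $t=C\sqrt\rho$ for a large constant $C$.

Suppose a displacement $e$ from the truth raises the penalized objective by at most $1/n$. Then the nonnegative Bregman remainder $\mathcal B(e)$ of the loss satisfies
$$\mathcal B(e)\le\tfrac32\lambda\|e_S\|_1-\tfrac12\lambda\|e_{S^c}\|_1+1/n.$$
If also $\|e\|_2\le t$, this gives $\|e\|_1\le5\sqrt s\,t$ and $\mathcal B(e)\le2\lambda\sqrt s\,t$. So it suffices to show $\|\delta\|_2\le t$.

Suppose not. By convexity there is such a displacement $e=tv$ with $\|v\|_2=1$ and $\|v\|_1\le5\sqrt s$. The true index is bounded and $t\le1$, so both losses satisfy
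$$\mathcal B(tv)\gtrsim t^2\,\mathbb E_1[D\min\{(v'Z)^2,1\}].$$
By overlap, Assumption 2(ii) and the Paley–Zygmund inequality, the expectation of this average is bounded away from zero. By symmetrization and contraction, its expected maximal deviation over $\|v\|_1\le5\sqrt s$ is $O(\sqrt\rho)=o(1)$.

Hence w.p.a.1, $t\le C'\lambda\sqrt s$ for a constant $C'$ that does not depend on $C$. This is a contradiction once $C>C'C_1$. ∎

#### Proof of Lemma 3

We use two comparison inequalities.

*Tail domination* (Ledoux and Talagrand, 1991, Lemma 4.6). Let $(\eta_i)$ and $(\eta_i')$ be sequences of independent symmetric variables with $P(|\eta_i|>t)\le CP(|\eta_i'|>t)$ for all $i$ and $t>0$, where $C\ge1$. For vectors $x_i$ in a normed space and $j\ge1$,
$$\mathbb E\Big\|\sum_i\eta_ix_i\Big\|^j\le C^j\,\mathbb E\Big\|\sum_i\eta_i'x_i\Big\|^j.$$

*Talagrand's comparison inequality* (Vershynin, 2018, Section 8.6, after integrating the tail bound). Let $A$ be a centered random matrix with $\|\langle\Theta,A\rangle\|_{\psi_2}\le\|\Theta\|_F$ for every fixed $\Theta$. Let $G$ be standard Gaussian of the same size. For any norm $N\le\|\cdot\|_F$ and $j\ge1$,
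$$(\mathbb EN(A)^j)^{1/j}\lesssim\mathbb EN(G)+\sqrt j.$$

*Step 1: Reduction to a Gaussian matrix.* Put $j=\log n$. Symmetrize, and apply tail domination conditionally on the $Z_i$. The $L^j$ norm of the quantity in the lemma is then at most a constant times that of $N(A)$, where
$$A=n_0^{-1}\sum_i\epsilon_i|T_i|\,b(X_i)Z_i'.$$
Here the $\epsilon_i$ are random signs and the $T_i$ are standard normal, independent of each other and of the data.

Given all $(X_i,T_i)$, the vectors $\epsilon_iZ_i$ are independent, centered and sub-Gaussian. Hence, conditionally,
$$\|\langle\Theta,A\rangle\|_{\psi_2}^2\lesssim n^{-2}\sum_iT_i^2\|\Theta'b(X_i)\|_2^2\lesssim\frac\Xi n\|\Theta\|_F^2,\qquad\Xi=\frac kn\max_I\sum_iT_i^21\{X_i\in I\}.$$
For each finest cube $I$, we have $\mathbb E\exp(\frac14\sum_iT_i^21\{X_i\in I\})\le e^{C_0n/k}$. So $P(\Xi>Cx)\le ke^{-xn/k}$ for $x\ge1$. Since $n/k\ge n^{c_0}$, the $L^j$ norm of $\Xi$ is bounded. Talagrand's inequality now gives
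$$(\mathbb EN(A)^j)^{1/j}\lesssim n^{-1/2}\big(\mathbb EN(G)+\sqrt{\log n}\big).$$
By Markov's inequality, it remains to show $\mathbb EN(G)\lesssim\sqrt{s\log p}$.

*Step 2: The Gaussian bound.* For $\tau=0$, Chevet's inequality (Vershynin, 2018, Section 8.7) gives
$$\mathbb EN_0(G)\lesssim\sqrt k+\mathbb E\sup_{v\in\mathcal V}G_{1\cdot}v\lesssim\sqrt k+\sqrt{s\log p}.$$

For $\tau=1/4$, each $G_l=\Pi_lG$ is standard Gaussian with $d_l\asymp k_l$ rows. First,
$$\mathbb E\max_l\sup_{v\in\mathcal V}\|G_lv\|_\infty\le\sqrt s\;\mathbb E\max_{l,i,i'}|(G_l)_{ii'}|\lesssim\sqrt{s\log p}.$$
Second, the constraints on $\Omega$ give
$$\|G_l\|_{\rm sdp}^2\le d_l+s\max_{i,i'}|(G_l'G_l-d_lI)_{ii'}|.$$
Each entry of $k_l^{-1/2}(G_l'G_l-d_lI)$ has bounded sub-exponential norm. There are $(L+1)p^2$ such entries in total. Therefore
$$\mathbb E\max_lk_l^{-1/2}\|G_l\|_{\rm sdp}^2\lesssim\sqrt k+s\log p.$$
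For both values of $\tau$, (4) completes the proof. ∎
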